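# Step-Size Scheduling and the Sharp Lipschitz Tolerance of Learned Propagation on Quadratic Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Iterations that alternate learned residual modules with gradient corrections are often stabilized by bounding the Lipschitz constant $\delta$ of the learned residual. For the Generative, Discriminative and Corrective (GDC) framework of Liu *et al.*, the bound is $\delta<2/(\kappa-1)$, where $\kappa$ is the condition number of the fidelity term. This paper determines how far predetermined positive step sizes can relax it. The modules may change between stages, the dimension is arbitrary, and any two propagations must merge. For quadratic fidelities without an explicit prior, the largest tolerable $\delta$ is $\Theta(1/\sqrt{\kappa\log\kappa})$ as $\kappa\to\infty$. An explicit periodic schedule attains this order, and symmetric linear modules that are larger by a constant factor make any given schedule diverge. Step sizes thus tolerate less than momentum, although both attain the optimal speed on unperturbed quadratics. With general convex priors or nonquadratic fidelities, the order $1/\kappa$ cannot be improved.

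## I. Introduction

Image restoration increasingly relies on iterations in which a network improves the current estimate and a numerical step restores agreement with the data [1]–[3]. The GDC framework of Liu *et al.* [1] is a general scheme of this kind. Each stage applies a generative residual, a discriminative residual, and a proximal-gradient correction with step size $1/\gamma^t$.

Let the fidelity be $\rho$-strongly convex and $L$-smooth, and let the two residuals have Lipschitz constants $\delta_g$ and $\delta_d$. Proposition 3 of [1] obtains a contraction, for a suitable step size, when

$$
(1+\delta_g)(1+\delta_d)<\frac{L+\rho}{L-\rho}. \tag{1}
$$

With $\kappa=L/\rho$, this confines the learned residuals to Lipschitz constants of order $1/\kappa$. The networks are therefore most restricted on ill-conditioned problems, where a prior is most needed.

The argument behind (1) asks every stage to contract, so it makes no use of the freedom to vary $\gamma^t$. On quadratics, Chebyshev step sizes raise the average contraction per step from order $1/\kappa$ to order $1/\sqrt\kappa$ [4]. One may hope that the admissible Lipschitz constant rises equally. However, the modules act between all consecutive steps and mix the eigenspaces of the Hessian. They can move error into a direction that a long step amplifies, and then move it back.

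### A. Our Contributions

We determine the order of the best possible replacement for (1). Throughout, step sizes are positive and fixed in advance, and modules may depend on the stage, as in Algorithms 1 and 2 of [1].

- For quadratic fidelities without an explicit prior, we construct a periodic schedule that tolerates arbitrary nonlinear modules of strength $c/\sqrt{\kappa\log\kappa}$.
- For large $\kappa$, we prove that no schedule tolerates strength $C/\sqrt{\kappa\log\kappa}$ on this class. Here $c$ and $C$ are absolute constants, so the logarithm is necessary.
- We show that both restrictions on the model are needed. For general fidelities, (1) is exactly optimal among all schedules. For quadratic fidelities with convex priors, it is optimal up to a constant factor as $\kappa\to\infty$.

## II. Related Works

### A. Classical Optimization Methods

Young [4] showed that Chebyshev step sizes solve quadratic problems at the accelerated rate, which momentum also attains [5]. Lebedev and Finogenov [6] ordered these steps recursively to control rounding errors. Their factorization is the skeleton of our schedule.

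The closest stability result is due to Agarwal, Goel and Zhang [7]. For that ordering, they bound the amplification of additive errors by $O(\kappa^{1+1/\ln4}\log\kappa)$. Used directly in a small-gain argument, this certifies only a strength below $1/\kappa$. Pasechnyuk-Vilensky and Takáč [8] separate Chebyshev step sizes from two-term recurrences by their first-order sensitivity to Hessian drift. We study perturbations of the iterate, treat all orders, and optimize over all positive schedules.

For unperturbed nonquadratic objectives, silver step sizes give a partial acceleration [9], now known to be optimal [10]. Tsai *et al.* [11] use quadratic instances to limit the number of long steps in a schedule. One step of our lower bound is in the same spirit.

### B. Learning-based Methods

Spectral normalization [12] bounds the Lipschitz constant of a network layer by layer. Goujon [13] showed that normalized ReLU networks approximate every nonexpansive map on compact sets. We accordingly describe a module only by its Lipschitz constant.

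### C. Combining Learnable Modules with Numerical Iteration

Ryu *et al.* [3] proved that plug-and-play forward-backward splitting contracts, for a suitable constant step, when the denoiser residual has Lipschitz constant below $2\rho/(L-\rho)$. Condition (1) extends this to two modules and a proximal correction. Other guarantees impose additional structure, such as a denoiser that is a gradient step [14]. We know of no earlier work that determines the Lipschitz tolerance of the best schedule.

## III. The Proposed Scheduling Framework

Consider the energy $f+\phi$ on a finite-dimensional Euclidean space. The fidelity $f$ is $\rho$-strongly convex and $L$-smooth, with $\kappa=L/\rho>1$. The prior $\phi$ is proper, closed and convex. The GDC propagation is

$$
\begin{aligned}
\mathbf u_g^{t+1}&=\mathbf u^t+\mathcal G^t(\mathbf u^t),\\
\mathbf u_d^{t+1}&=\mathbf u_g^{t+1}+\mathcal D^t(\mathbf u_g^{t+1}),\\
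\mathbf u^{t+1}&=\operatorname{prox}_{\phi/\gamma^t}\big(\mathbf u_d^{t+1}-\nabla f(\mathbf u_d^{t+1})/\gamma^t\big).
\end{aligned}\tag{2}
$$

The modules have *strength* at most $\delta$ if their Lipschitz constants satisfy $(1+\delta_g)(1+\delta_d)\le1+\delta$ at every stage. The combined residual $\mathbf u^t\mapsto\mathbf u_d^{t+1}-\mathbf u^t$ is then $\delta$-Lipschitz.

A *schedule* is a sequence of positive numbers $\gamma^t$ depending only on $\rho$, $L$ and $\delta$. It *tolerates* $\delta$ on a class of models if any two propagations merge, that is,

$$
\mathbf e_t:=\mathbf u^t-\tilde{\mathbf u}^t\longrightarrow\mathbf 0 .
$$

This must hold for every model in the class and all modules of strength at most $\delta$. The *optimal tolerance* is the supremum of the strengths tolerated by some schedule.

**Table I. Optimal tolerance of schedules (orders as $\kappa\to\infty$).**

| Fidelity $f$ | Prior $\phi$ | Optimal tolerance | Result |
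|---|---|---|---|
| Quadratic | None | $\Theta(1/\sqrt{\kappa\log\kappa})$ | Propositions 1 and 2 |
| Quadratic | Convex | $\Theta(1/\kappa)$ | Proposition 3 |
| General | None or convex | $2/(\kappa-1)$ | Proposition 3 |

We rescale so that $L=1$ and write $\mu=1/\kappa$, $h_t=1/\gamma^t$ and $\ell=\log\kappa$, with natural logarithms. If $\phi=0$ and $f$ is quadratic with Hessian $A$, then

$$
\mathbf e_{t+1}=(I-h_tA)(\mathbf e_t+\mathbf w_t),\qquad \|\mathbf w_t\|\le\delta\|\mathbf e_t\|, \tag{3}
$$

and the spectrum of $A$ lies in $[\mu,1]$. We put $P_{s,t}(\lambda)=\prod_{i=s}^{t-1}(1-h_i\lambda)$.

### A. Fundamental Schedule Modules

We write finite schedules as words of step sizes, executed from left to right.

**Chebyshev Splitting:** For $\lambda\in[0,1]$, let $x_0=\lambda$, $x_{j+1}=4x_j(1-x_j)$ and $F_j=\prod_{i<j}(1-x_i)$. Then

$$
0\le x_j\le1,\qquad 0\le F_j\le1,\qquad x_j=4^j\lambda F_j. \tag{4}
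$$

For $a\ge1$, set $a^\pm=2a\pm2\sqrt{a^2-a}$. The sum and the product of these two numbers both equal $4a$. Hence $1<a^-\le2\le a^+$, and we obtain the factorization of [6]:

$$
1-ax_{j+1}=(1-a^+x_j)(1-a^-x_j).
$$

Given $k\ge0$ and $g\in[1,2]$, define $a_k=g$, and for $j=k-1,\dots,0$ define $a_j=a_{j+1}^+$ and $g_j=a_{j+1}^-$. It follows that

$$
(1-a_0\lambda)\prod_{i<j}(1-g_ix_i)=1-a_jx_j\qquad(0\le j\le k). \tag{5}
$$

Since $a_jg_j=4a_{j+1}$ and $g_j\ge1$, we also have

$$
a_0\le4^kg,\qquad 4^ja_jg_j\le4^kg\quad(j<k). \tag{6}
$$

**Protected Blocks:** Given integers $0\le p_k\le k$, define the block of level $k$ recursively by

$$
\mathsf B_k(g)=\mathsf R^-_{p_k}\;[a_0]\;\mathsf R^+_{p_k}\;\mathsf B_0(g_0)\cdots\mathsf B_{k-1}(g_{k-1}). \tag{7}
$$

The single step $a_0$ is its *head*, and the last $k$ blocks form its *tail*. In particular, $\mathsf B_0(g)=[g]$.

**Smoothing Ramps:** With $\mathsf C_i=\mathsf B_i(1)$, the ramps in (7) are

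$$
\mathsf R_p^-=\mathsf C_{p-1}\cdots\mathsf C_1\mathsf C_0,\qquad
\mathsf R_p^+=\mathsf C_0\mathsf C_0\,\mathsf C_1\mathsf C_1\cdots\mathsf C_{p-1}\mathsf C_{p-1}.
$$

They are empty when $p=0$. They damp high frequencies on both sides of a long step, much like pre- and post-smoothing in multigrid [15]. Their share of a block decreases geometrically below the top level, so they lengthen the schedule by only a constant factor.

> **Algorithm 1: Protected schedule** (for $\kappa\ge9$)
>
> 1. Let $n=2^K$ be the largest power of two not exceeding $\sqrt{\kappa/\ell}$.
> 2. For $0\le k<K$, set $q_k=5+\lfloor(K-k)/4\rfloor$ and $p_k=\max\{0,k-q_k\}$.
> 3. Form the word $\mathsf W=\mathsf C_0\mathsf C_1\cdots\mathsf C_{K-1}$, and let $N$ be its length.
> 4. Repeat $\mathsf W$ to obtain $h_0,h_1,\dots$.

## IV. Sharp Tolerance for Quadratic Models

All proofs are given in the Appendix.

### A. Convergence of the Protected Schedule

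**Proposition 1.** *(Contraction over a Period) There is an absolute constant $c>0$ with the following property. Let $\kappa\ge9$, let $f$ be quadratic, let $\phi=0$, and let the modules have strength at most $c/\sqrt{\kappa\log\kappa}$. Algorithm 1 has period $N<\frac32\sqrt{\kappa/\log\kappa}$, and any two propagations satisfy, for every integer $r\ge0$,*

$$
\|\mathbf e_{(r+1)N}\|\le\Big(1-\frac1{40\log\kappa}\Big)\|\mathbf e_{rN}\|,
\qquad
\frac1{N+1}\sum_{t=rN}^{(r+1)N}\|\mathbf e_t\|\le2\|\mathbf e_{rN}\|.
$$

If the modules are shared across stages, the iterates $\mathbf u^{rN}$ therefore converge linearly to the unique fixed point of the period map, and the full sequence approaches a cycle. If all modules vanish at the minimizer of $f$, the full sequence converges to that minimizer.

### B. Lower Bound for Every Schedule

**Proposition 2.** *(Divergence above the Threshold) There are absolute constants $C$ and $\kappa_0$ with the following property. For every $\kappa\ge\kappa_0$ and every schedule, there are a quadratic $f$ in dimension $\lfloor\kappa\rfloor+1$, with minimizer $\mathbf 0$, and symmetric matrices $\Delta_t$ of rank at most two, such that*

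$$
\|\Delta_t\|\le\frac{C}{\sqrt{\kappa\log\kappa}}
$$

*and (2), with $\phi=0$, $\mathcal G^t(\mathbf u)=\Delta_t\mathbf u$ and $\mathcal D^t=0$, has an unbounded propagation.*

The zero sequence is also a propagation, so merging fails. Because $\Delta_t\mathbf u$ is a gradient field, the example can equally be realized by the discriminative module alone.

The logarithm has a short informal explanation. A long step $h$ shrinks the slowest mode by about $h/\kappa$. During $j$ stages before that step, the modules move error to an eigenvalue near $j^{-2}$. The step amplifies it by about $h/j^2$, and during $j$ later stages the modules move it back. The gain is

$$
(\delta j)\,(h/j^2)\,(\delta j)=\delta^2h,
$$

whatever the value of $j$. Different dyadic values of $j$ use disjoint stages, so about $\log\kappa$ such gains add up. Stability then requires $\delta^2\log\kappa\lesssim1/\kappa$.

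## V. Tolerance for Other Models and Corrections

### A. General Fidelities and Explicit Priors

**Proposition 3.** *(Optimality of the Original Condition)*

1. *For the class of all $\rho$-strongly convex, $L$-smooth fidelities, the optimal tolerance is $2/(\kappa-1)$. This holds both for $\phi=0$ and for arbitrary convex priors.*
2. *For quadratic fidelities with arbitrary convex priors and $\kappa\ge40$, it lies between $2/(\kappa-1)$ and $40/\kappa$.*

### B. Correction with Momentum

For comparison, let $\beta=1-\kappa^{-1/2}$ and $\mathbf c^0=\mathbf 0$, and replace the last line of (2) by

$$
\mathbf c^{t+1}=\beta^2\mathbf c^t-\nabla f(\mathbf u_d^{t+1}),\qquad
\mathbf u^{t+1}=\mathbf u_d^{t+1}+\mathbf c^{t+1}. \tag{8}
$$

A routine heavy-ball estimate gives the following benchmark.

**Proposition 4.** *(Tolerance of Momentum) For quadratic $f$ and $\phi=0$, correction (8) tolerates strength $1/(3\sqrt\kappa)$.*

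By Proposition 2, every schedule falls short of this by a factor of order at least $\sqrt{\log\kappa}$.

### C. Highlights and Discussions

Propositions 1 and 2 determine an asymptotic order. Their constants are far from optimized, and we make no claim about practical image quality.

The lower bounds use stage-dependent modules chosen with knowledge of the schedule. They do not cover modules with shared weights or step sizes that react to the iterates. Our results concern explicit gradient corrections, not the implicit correction or the acceptance tests that also appear in [1].

## VI. Conclusions

We determined how much predetermined step sizes can relax the Lipschitz condition of GDC with stage-dependent modules. On quadratic models without an explicit prior, the tolerance rises from order $1/\kappa$ to exactly the order $1/\sqrt{\kappa\log\kappa}$. With general convex priors or nonquadratic fidelities, the original order is optimal.

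## Appendix

### A. Proof for Proposition 1

Every step of $\mathsf W$ is the head of exactly one block and inherits its level. The *children* of a block are the blocks that form its ramps and its tail. The children of $\mathsf W$ are $\mathsf C_0,\dots,\mathsf C_{K-1}$.

A *window* $J$ is a nonempty string of consecutive steps. Its level is the largest level among its steps, and $P_J(\lambda)=\prod_{h\in J}(1-h\lambda)$. A bound on a word always means a bound on $|P_J(\lambda)|$ for $\lambda\in[0,1]$. Write $\langle y\rangle=\max\{1,y\}$. By (4),

$$
F_j\langle4^j\lambda\rangle\le1. \tag{9}
$$

**Lemma 1.** *Let $N_j$ be the length of a block of level $j$, and let $\Sigma_k=1+\sum_{j<k}N_j$.*

*(i) $2^k\le\Sigma_k\le\frac32\,2^k$ for $k\le K$. In particular, $N+1\le\frac32n$.*

*(ii) For $k<K$, the start of $\mathsf W$ and every step of level at least $k$ are immediately followed by at least $2^k-1$ steps of level below $k$.*

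*(iii) A window of $\mathsf W$ of level $k$ has at most $36\cdot2^k$ steps.*

*Proof.* (i) By (7), $\Sigma_{k+1}=2\Sigma_k+3(\Sigma_{p_k}-1)$. Thus $\Sigma_k/2^k$ is nondecreasing, and $\Sigma_{p_k}-1\le2^{-q_k}\Sigma_k$. Since $\sum_k2^{-q_k}\le1/4$, we get

$$
1\le\Sigma_k/2^k\le\prod_j\big(1+\tfrac32\,2^{-q_j}\big)\le e^{3/8}<\tfrac32 .
$$

(ii) In each case, children of all levels $0,\dots,k-1$ follow before any child of level at least $k$. They contain at least $\Sigma_k-1$ steps.

(iii) Call a block *high* if its level exceeds $k$, and *low* otherwise. A block, or $\mathsf W$, has at most four children of each level. Its low children therefore have total length at most $4\Sigma_{k+1}\le12\cdot2^k$.

Take the smallest high block containing the window, or $\mathsf W$ if there is none. The window contains no high head. It thus consists of steps in low children, at most one suffix of a high child, and at most one prefix of a high child.

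Such a prefix lies in a left ramp. If the first block of that ramp is high, the prefix lies inside it, and we descend into it. Otherwise the whole ramp consists of low children. Similarly, for a suffix we descend into the last child as long as it is high. When it is low, all the children are low. Each of the three parts therefore has at most $12\cdot2^k$ steps. ∎

**Lemma 2.** *The following bounds hold for $\mathsf B_k(g)$, even if any occurrences of whole ramps, at any depth, are deleted.*

*(a) The block is bounded by $|1-gx_k|\le1$, and each suffix is bounded by $1$.*

*(b) Each window is bounded by $\langle4^kg\lambda\rangle$.*

*Proof.* We use induction on $k$, the case $k=0$ being immediate. For $i<k$, the block $\mathsf C_i$ is bounded by $1-x_i$. The induction hypothesis and (9) then give the following *ramp bounds* for $p\le k$:

- A suffix of $\mathsf R_p^-$ that starts in $\mathsf C_i$ is bounded by $F_i$.
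- A prefix of $\mathsf R_p^+$ that ends in a copy of $\mathsf C_i$ is bounded by $F_i^2\langle4^i\lambda\rangle\le F_i$.
- Either whole ramp is bounded by $F_p$.

By (5), the head and the first $j$ tail blocks are together bounded by $|1-a_jx_j|$. Taking $j=k$ proves (a) for the block and for suffixes containing the head. Any other suffix is a suffix of a child followed by whole children, so it is bounded by $1$.

For (b), a window that misses the head is bounded by its part in the last child that it meets, hence by $\langle2\cdot4^{k-1}\lambda\rangle$. A window that contains the head and ends before the tail is bounded by $|1-a_0\lambda|\le\langle4^kg\lambda\rangle$. A window that contains the head and ends in the tail block $\mathsf B_j(g_j)$ is bounded by

$$
\langle a_jx_j\rangle\langle4^jg_j\lambda\rangle\le\langle4^ja_jg_j\lambda\rangle\le\langle4^kg\lambda\rangle .
$$

Here we used $x_j\le\min\{1,4^j\lambda\}$ and (6). ∎

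Lemma 2 and (9) show that

$$
|P_{\mathsf W}|\le F_K,\quad\text{and all prefixes and suffixes of $\mathsf W$ are bounded by }1. \tag{10}
$$

**Lemma 3.** *Put $H_k=2\cdot36^2\cdot4^{k+q_k}$. Every window $J$ of $\mathsf W$ of level $k$ is bounded by $H_k/|J|^2$. Moreover, $\sum_{k<K}2^{-k}H_k\le C_1n$ for an absolute constant $C_1$.*

*Proof.* We first show that a window of level $k$ is bounded by $\langle2\cdot4^k\lambda\rangle$, even after ramps are deleted. By Lemma 2(a), we may keep only its part in the last child of $\mathsf W$ that it meets. If this part misses the head of that block, repeat with the children of the block. We end at a block whose head lies in the window. Its level is at most $k$, so Lemma 2(b) applies.

Now choose a head of level $k$ in $J$. Suppose first that $J$ lies within this head and its two ramps. Let $i$ be the largest level of a child in those ramps that meets $J$, or $0$ if there is none. Then $|J|\le3\Sigma_{i+1}\le9\cdot2^i$. The ramp bounds and (9) give

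$$
|P_J|\le\langle2\cdot4^k\lambda\rangle F_i\le2\cdot4^{k-i}\le162\cdot4^k/|J|^2 .
$$

Otherwise $J$ contains one of the two ramps entirely (possibly an empty one). Deleting that ramp leaves a window of level $k$ in the shortened word. By the first paragraph and Lemma 1(iii),

$$
|P_J|\le F_{p_k}\langle2\cdot4^k\lambda\rangle\le2\cdot4^{q_k}\le H_k/|J|^2 .
$$

Finally, $4^{q_k}\le4^5\,2^{(K-k)/2}$. Hence $2^{-k}H_k=O(2^{(K+k)/2})$, and the sum is $O(n)$. ∎

For $0\le s<t\le N$, let $V(s,t)=\max_{[0,1]}|P_{s,t}|$. To account for repeated perturbations, define $\Gamma(s,s)=1$ and

$$
\Gamma(s,t)=\sum_{r\ge1}\ \sum_{s=t_0<\dots<t_r=t}\ \prod_{i=1}^r\delta V(t_{i-1},t_i).
$$

**Lemma 4.** *There is an absolute constant $c_1>0$ such that $\delta Kn\le c_1$ implies*

$$
\sum_{0\le s\le t\le N}\Gamma(s,t)\le2(N+1).
$$

*Proof.* Let $I$ be an interval of the integers $0,\dots,N$, and write $\xi(I)=\sum_{s\in I}\xi(s)$. Let $\alpha(I)$ be the least constant such that

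$$
\sum_{s\le t,\ s,t\in I}\xi(s)\Gamma(s,t)\zeta(t)\le\alpha(I)\,\frac{\xi(I)\zeta(I)}{|I|} \tag{11}
$$

for all nonincreasing $\xi\ge0$ and all nondecreasing $\zeta\ge0$. For a singleton, $\alpha=1$.

Regard step $i$ as the edge from $i$ to $i+1$. Starting from $\{0,\dots,N\}$, cut each interval at one of its edges of largest level, until only singletons remain. Suppose that $I$ is cut at level $k$ into a left part $I_-$ and a right part $I_+$. Both parts are delimited by edges of level at least $k$ or by the ends of $\mathsf W$. Lemma 1(ii) gives $|I_\pm|\ge2^k$. Write $\alpha_\pm=\alpha(I_\pm)$.

*Chains within one part.* The averages of $\xi$ and $\zeta$ over the two parts are oppositely ordered, so

$$
\frac{\xi(I_-)\zeta(I_-)}{|I_-|}+\frac{\xi(I_+)\zeta(I_+)}{|I_+|}\le\frac{\xi(I)\zeta(I)}{|I|}.
$$

These chains therefore contribute at most $\max\{\alpha_-,\alpha_+\}\,\xi(I)\zeta(I)/|I|$.

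*Chains across the cut.* Such a chain has exactly one link $(s',t')$ with $s'\in I_-$ and $t'\in I_+$. Let $I_-^j$ consist of the last $\min\{j,|I_-|\}$ points of $I_-$, and let $I_+^j$ consist of the first $\min\{j,|I_+|\}$ points of $I_+$. The least power of two $j\ge t'-s'$ satisfies $s'\in I_-^j$ and $t'\in I_+^j$. Lemma 3 therefore gives

$$
V(s',t')\le\sum_{j=1,2,4,\dots,2n}\frac{4H_k}{j^2}\,\mathbf 1_{I_-^j}(s')\,\mathbf 1_{I_+^j}(t').
$$

The first indicator is nondecreasing on $I_-$, and the second is nonincreasing on $I_+$. Each has sum at most $j$. Applying (11) on both parts bounds the contribution of these chains by

$$
4(K+2)\,\delta H_k\,\alpha_-\alpha_+\,\frac{\xi(I)\zeta(I)}{|I_-||I_+|}.
$$

Since $|I|/(|I_-||I_+|)\le2^{1-k}$, we conclude that

$$
\alpha(I)\le\max\{\alpha_-,\alpha_+\}+\varepsilon_k\alpha_-\alpha_+,\qquad
\varepsilon_k=8(K+2)\,\delta\,2^{-k}H_k .
$$

By Lemma 1(ii) and (iii), a branch of the cutting tree has at most $36$ cuts of each level. Let $\sigma(I)$ be the largest sum of the $\varepsilon_k$ along a branch starting at $I$. For small $c_1$, Lemma 3 gives

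$$
\sigma(I)\le288(K+2)\,\delta C_1n\le\tfrac14 .
$$

Induction from the leaves now yields $\alpha(I)\le1+4\sigma(I)\le2$. Take $\xi=\zeta=1$ on $\{0,\dots,N\}$. ∎

*Proof of Proposition 1.* We have $K\le\ell$ and $n\le\sqrt{\kappa/\ell}$, so $\delta Kn\le c$. Take $c=\min\{c_1,1/60\}$. By periodicity it suffices to treat $r=0$. Unrolling (3) gives

$$
\mathbf e_t=P_{0,t}(A)\mathbf e_0+\sum_{s<t}P_{s,t}(A)\mathbf w_s. \tag{12}
$$

By the prefix bound in (10),

$$
\|\mathbf e_t\|\le\|\mathbf e_0\|+\delta\sum_{s<t}V(s,t)\|\mathbf e_s\|\qquad(t\le N).
$$

Iterating gives $\|\mathbf e_t\|\le\|\mathbf e_0\|\sum_{s\le t}\Gamma(s,t)$. Lemma 4 then proves the second assertion, and $\sum_{t\le N}\|\mathbf e_t\|\le3n\|\mathbf e_0\|$.

By (4), $F_{j+1}=F_j(1-4^j\lambda F_j)$. Hence $1/F_{j+1}\ge1/F_j+4^j\lambda$ whenever $F_{j+1}>0$, and so $F_K\le(1+n^2\lambda/4)^{-1}$. Put $y=n^2/\kappa$, which satisfies $1/(4\ell)<y\le1$. Then $F_K\le1-y/5$ on $[\mu,1]$. The choice $c\le1/60$ ensures that $3\delta n\le y/10$. Using the suffix bound of (10) in (12), we obtain

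$$
\|\mathbf e_N\|\le\big(1-\tfrac y5+3\delta n\big)\|\mathbf e_0\|\le\big(1-\tfrac1{40\ell}\big)\|\mathbf e_0\|.\qquad∎
$$

### B. Proof for Proposition 2

Fix $C$ with $C^2\ge1280\,e^{264}$, put $\delta=C/\sqrt{\kappa\ell}$, and let $\kappa$ be sufficiently large.

**Polynomial inequalities:** We use the classical inequalities of Markov and Chebyshev [16]. If a real polynomial $P$ has degree at most $r$ and $|P|\le1$ on $[0,1]$, then

$$
|P'|\le2r^2\ \text{ on }[0,1],\qquad |P(-y)|\le T_r(1+2y)\ \text{ for }y\ge0,
$$

where $T_r$ is the Chebyshev polynomial of the first kind.

Let $\Lambda=\{j/\kappa:j=1,\dots,\lfloor\kappa\rfloor\}$ and $\|P\|_\Lambda=\max_\Lambda|P|$. Every point of $[0,1]$ is within $1/\kappa$ of $\Lambda$. For $1\le r\le\sqrt\kappa/2$, Markov's inequality thus gives $\max_{[0,1]}|P|\le2\|P\|_\Lambda$. Since $T_r(1+2r^{-2})\le\cosh2<4$, every polynomial of degree at most such an $r$ satisfies

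$$
|P'(0)|\le4r^2\|P\|_\Lambda,\qquad |P(-r^{-2})|\le8\|P\|_\Lambda. \tag{13}
$$

**The model and the modules:** Let $A$ be diagonal. It has a *slow* basis vector $\mathbf b_0$ with eigenvalue $\lambda_0\in[\mu,2\mu]$, chosen later, and a basis vector $\mathbf b_\lambda$ with eigenvalue $\lambda$ for each $\lambda\in\Lambda$. Set $f(\mathbf u)=\frac12\mathbf u^\top A\mathbf u$ and $\mathbf u^0=\mathbf b_0$.

At each stage we choose a matrix $M_t$ among

$$
0,\qquad\delta\,\mathbf b_0\mathbf b_0^\top,\qquad\delta(\mathbf b_0\mathbf b_\lambda^\top+\mathbf b_\lambda\mathbf b_0^\top)\quad(\lambda\in\Lambda).
$$

In the last case the stage is *tuned to* $\lambda$. Unless stated otherwise, $M_t=0$.

Let $S_t$ be a diagonal matrix with entries $\pm1$ such that $\mathbf u^t=S_t|\mathbf u^t|$, where absolute values are taken entrywise. Set $\Delta_t=S_tM_tS_t$. This matrix is symmetric, has rank at most two, and has norm at most $\delta$. Moreover,

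$$
|\mathbf u^{t+1}|=|I-h_tA|\,(I+M_t)\,|\mathbf u^t|. \tag{14}
$$

Products of the matrices in (14) expand as sums of nonnegative path weights.

**Epochs:** Give step $t$ the *mass* $m_t=\min\{h_t/\kappa,1\}$. Put $R=\lfloor\kappa^{1/10}\rfloor$ and $T=\lceil\sqrt{\kappa\ell}\,\rceil$. Divide time into consecutive epochs. Each consists of a left margin of $R$ steps, a core, a right margin of $R$ steps, and one final step. The core ends as soon as its mass is at least $1$ or its length is $T$. Its mass is therefore below $2$.

Say that an epoch has *gain* at least $w$ if, for every $\lambda_0$, the slow diagonal entry of its product of matrices (14) is at least

$$
w\prod_{t\in\text{epoch}}\min\{1,|1-h_t\lambda_0|\}.
$$

Suppose that stages $s<t$ of the epoch are tuned to the same $\lambda$. The path that leaves the slow coordinate at $s$ and returns at $t$, with no other moves, contributes $\delta^2|P_{s,t}(\lambda)|$ to the gain. Distinct pairs $(s,t)$ give distinct paths, so their contributions add.

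**Lemma 5.** *In an epoch of total mass $m$, the matrices $M_t$ can be chosen, independently of $\lambda_0$, so that the gain is at least $e^{33(m+1)}$.*

*Proof.* *Case 1: the heavier margin has mass $x\ge2$.* Then $m+1\le2x+4\le4x$. For $z\ge0$, concavity gives $1+m_tz\ge(1+z)^{m_t}$. The polynomial $P$ of this margin therefore satisfies

$$
P(-R^{-2})\ge(1+\kappa/R^2)^x\ge\kappa^{0.8x}.
$$

Tune the first stage of the margin and the stage following the margin to a maximizer of $|P|$ on $\Lambda$. By (13), the gain is at least $\delta^2\kappa^{0.8x}/8\ge\kappa^{0.2x}\ge e^{132x}$.

In the remaining cases both margins have mass below $2$. Then $m+1\le8$, and a gain of $e^{264}$ suffices.

*Case 2: the core has length $T$.* Use $M_t=\delta\,\mathbf b_0\mathbf b_0^\top$ throughout the core. The gain is at least $(1+\delta)^T\ge e^{C/2}\ge e^{264}$.

*Case 3: some window of the core has $\|P_{s,t}\|_\Lambda\ge\kappa^{1.1}$.* Tune $s$ and $t$ to a maximizer. The gain is at least $\delta^2\kappa^{1.1}\ge e^{264}$.

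*Case 4: none of the above holds.* The core then has mass at least $1$, so its steps sum to at least $\kappa$. By (13), for $1\le r\le\sqrt\kappa/2$, every window $J$ of at most $r$ core steps satisfies

$$
\prod_{h\in J}(1+h/r^2)\le8\kappa^{1.1}. \tag{15}
$$

Call a core step *long* if $h>\kappa^{0.8}$, and *short* otherwise. We apply (15) at two scales.

First take $r=\lceil\kappa^{0.4}\rceil$. Since $\log(1+z)\ge z/2$ on $[0,1]$, the short steps in each such window sum to $O(r^2\ell)$. The core is covered by $\lceil T/r\rceil$ windows, so all its short steps sum to $O(\kappa^{0.9}\ell^{3/2})$. Hence the long steps sum to at least $\kappa/2$.

Next take $r=2R+1$. Two long steps in one such window would make the product at least $\kappa^{1.2}/81$, contradicting (15). Hence long steps are more than $2R$ stages apart.

For each long step $h_i$ and each $j=1,2,4,\dots$ with $2j\le R$, define

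$$
E^-_{ij}=\{i-2j+1,\dots,i-j\},\qquad E^+_{ij}=\{i+j,\dots,i+2j-1\}.
$$

All these sets lie in the epoch and are pairwise disjoint. The polynomial

$$
Q_{ij}=\sum_{s\in E^-_{ij}}\sum_{t\in E^+_{ij}}P_{s,t}
$$

has degree at most $4j$. Each of its $j^2$ terms contains step $i$, and all steps are positive, so $-Q_{ij}'(0)\ge j^2h_i$. By (13), $\|Q_{ij}\|_\Lambda\ge h_i/64$.

Tune every stage of $E^-_{ij}\cup E^+_{ij}$ to one maximizer of $|Q_{ij}|$ on $\Lambda$. These stages contribute at least $\delta^2h_i/64$ to the gain. There are $\lfloor\log_2R\rfloor\ge\ell/10$ values of $j$, so the gain is at least

$$
\frac{\delta^2}{64}\cdot\frac\ell{10}\cdot\frac\kappa2=\frac{C^2}{1280}\ge e^{264}.\qquad∎
$$

**Choice of the slow eigenvalue:** Let $\lambda_0$ be uniform on $[\mu,2\mu]$, and set

$$
z_t=-\log\min\{1,|1-h_t\lambda_0|\}\ge0 .
$$

If $h_t\mu\le1/4$, then $z_t\le4m_t$. Otherwise,

$$
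\mathbb E z_t\le\frac1{h_t\mu}\int_0^2-\log|1-v|\,dv=\frac2{h_t\mu}\le8\le32m_t .
$$

Let $Z_w$ be the sum of the $z_t$ over the first $w$ epochs, and let $Y_w$ be $w$ plus their total mass. Then $\mathbb E(Z_w/Y_w)\le32$. By Fatou's lemma, some $\lambda_0$ satisfies $\liminf_wZ_w/Y_w\le32$. Fix it.

By Lemma 5, the slow coordinate has modulus at least $\exp(33Y_w-Z_w)$ after $w$ epochs. Since $Y_w\ge w$, the propagation is unbounded. ∎

### C. Proof for Proposition 3

With $h_t=2/(1+\mu)$, the gradient step is $(\kappa-1)/(\kappa+1)$-Lipschitz, and the proximal map is nonexpansive. Every stage thus contracts uniformly when $\delta<2/(\kappa-1)$. This is the argument of [1], [3].

For the converse bounds, fix a schedule and take $\mathcal D^t=0$ and $\mathcal G^t(\mathbf u)=\delta\mathbf u+\mathbf y_t$. The offsets $\mathbf y_t$ translate both propagations without changing their difference.

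(1) On the real line, let $f(u)=\mu u^2/2$ for $u\le0$ and $f(u)=u^2/2$ for $u\ge0$. For every $h$,

$$
\max\{|1-h\mu|,|1-h|\}\ge\frac{\kappa-1}{\kappa+1}.
$$

At each stage, translate both points to the half-line whose curvature attains this maximum. For $\delta=2/(\kappa-1)$, their distance never decreases.

(2) Let $A=\operatorname{diag}(\lambda_1,\lambda_2)$, where $\lambda_1\in[\mu,2\mu]$ and $\lambda_2\in[1/2,1]$ differ from every $1/h_t$. Let $\phi$ be the indicator function of the quadrant spanned by $\mathbf v_\pm=(1,\pm1)/\sqrt2$.

Since $I-h_tA$ is invertible, the offset can place both arguments of the proximal map in any chosen quadrant of the basis $\mathbf v_\pm$. We can therefore make this map act on their difference as the identity or as the orthogonal projection onto either of $\mathbf v_\pm$.

Start with a difference parallel to one of $\mathbf v_\pm$. Use the identity within a window $J$, and the better of the two projections at its end. The norm is multiplied by

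$$
\tfrac12(1+\delta)^{|J|}\big(|P_J(\lambda_1)|+|P_J(\lambda_2)|\big).
$$

Take $\delta=40\mu$, so that $(1+\delta)(1-20\mu)\ge1$. Split the schedule into single steps with $h_t\ge10$ and maximal runs of smaller steps. A single large step has factor at least $2$. A finite run has factor at least $1/2$ and is followed by a large step. During an infinite run, the first coordinate of the difference never decreases in modulus. In all cases the propagations do not merge. ∎

### D. Proof for Proposition 4

By linearity,

$$
\mathbf e_t=\pi_t(A)\mathbf e_0+\sum_{s<t}\pi_{t-s}(A)\mathbf w_s,
$$

where $\pi_0=1$, $\pi_1=1-\lambda$ and $\pi_{t+1}=(1+\beta^2-\lambda)\pi_t-\beta^2\pi_{t-1}$.

For $\lambda\in[\mu,1]$, write $1+\beta^2-\lambda=2\beta\cos\theta$ with $\theta\in[0,\pi/2]$. Solving the recurrence gives

$$
\pi_t=\beta^t\left(\frac{\cos((t+\frac12)\theta)}{\cos(\theta/2)}+(1-\beta)\frac{\sin t\theta}{\sin\theta}\right),
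$$

with the limiting value at $\theta=0$. Hence $|\pi_t|\le\beta^t(\sqrt2+(1-\beta)t)$, and $\sum_t\|\pi_t(A)\|\le(1+\sqrt2)\sqrt\kappa$. For every $r$, therefore,

$$
\sum_{t\le r}\|\mathbf e_t\|\le(1+\sqrt2)\sqrt\kappa\,\Big(\|\mathbf e_0\|+\delta\sum_{t\le r}\|\mathbf e_t\|\Big).
$$

If $\delta\le1/(3\sqrt\kappa)$, these sums are bounded uniformly in $r$, so $\mathbf e_t\to\mathbf 0$. ∎
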